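\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\itshape Proof of #1.}\hspace{0.3em}}{\hfill $\square$ \par\vspace{1ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Dimension-free Sample Bounds for Transfer Stabilization in Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many input-state samples are needed to find a static state feedback that is guaranteed to stabilize an unknown linear system (target) lying within distance $\epsilon$ of a known one (source). We assume that the system matrices have bounded norm and that the distance to unstabilizability of the source exceeds $\epsilon$ by a margin $\eta$. For $m$ inputs, we show that $O(m\eta^{-3})$ samples make an existing linear matrix inequality (LMI) design feasible, whatever the number of states, provided that the input pulses dominate the disturbance and the current state by a factor $\exp(O(\eta^{-2}))$. Both orders are optimal in the worst case over sources. We then bound the sample complexity of each individual source from above and below by the number of nonpositive eigenvalues of an $\mathcal{H}_\infty$ Riccati solution, evaluated at the radii $\epsilon+\eta$ and $\epsilon-\eta$. These two bounds hold up to factors polynomial in $\eta$ and an additive logarithmic term, and contain neither the state nor the input dimension. Two analytical case studies illustrate the results.
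\end{abstract}

\begin{IEEEkeywords}
Data-driven control, experiment design, linear systems, sample complexity, transfer stabilization
\end{IEEEkeywords}

\section{Introduction}

A stabilizing controller for a linear system can be computed directly from measured data \cite{DT,vW20}, also when the data are noisy \cite{vW22,Petersen}. The required experiment, however, grows with the system. In the absence of prior knowledge, data from a system with $n$ states can certify a stabilizing gain only if they contain $n$ linearly independent states \cite{vW20}. A predetermined experiment that works robustly for every controllable system with $m$ inputs needs $mn+1$ steps \cite{PD}. For a large unstable plant, such experiments may be out of reach.

Several works shorten the experiment by using structure in the plant. If the plant is known to be stabilizable, it suffices to explore the subspace in which the state evolves \cite{WP,GE,Shakouri}; for a controllable plant, this is the whole state space. If the plant has $n_u$ unstable eigenvalues, then $O(n_u\log n)$ samples \cite{HWQ}, or $O(n_u^2)$ samples from several trajectories \cite{ZNQ}, suffice with high probability. These results need assumptions on the spectral decomposition of the unknown plant, and their constants depend on it. In the opposite direction, noise can make stabilization exponentially hard in $n$ \cite{Tsiamis,Zeng}.

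Li, De Persis, Tesi and Monshizadeh \cite{Li} proposed a different remedy, called transfer stabilization. The plant (\emph{target}) is assumed to be $\epsilon$-close to a well-known \emph{source}, such as a digital twin, and an LMI searches for a gain that stabilizes all $\epsilon$-close systems that explain a few target samples. Their simulations show that this can succeed when neither the source nor the samples suffice alone. They do not bound the number of target samples that makes the LMI feasible, so the size of the saving remains open. Related work on transfer treats the identification of the target \cite{Xin,Mukesh}, or reduces the data needed for optimal control by a constant factor \cite{Guo}.

\medskip
\subsubsection*{Contribution}
We quantify the saving. Let the system matrices have bounded norm, and let the distance to unstabilizability of the source exceed $\epsilon+\eta$.
\begin{enumerate}
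\item An open-loop experiment with $O(m\eta^{-3})$ samples and sufficiently large pulses makes the LMI of \cite{Li} feasible for every $\epsilon$-close target (Theorem~\ref{thm:upper}). The bound does not contain $n$, and no further assumption is made on the spectrum or the minimal order of the target. The required signal-to-noise ratio is $\exp(O(\eta^{-2}))$.
\item For suitable sources, no experiment can certify a static gain with fewer samples or a smaller signal-to-noise ratio, up to the constants in these two orders (Theorem~\ref{thm:lower}). The worst-case sample complexity is thus of order exactly $m\eta^{-3}$.
\item For each individual source and $\eta<\epsilon$, the least number $N_\star$ of target samples satisfies
\[
c\,\eta\,\nu(\epsilon-\eta)-C\log(2/\eta)\;\le\; N_\star\;\le\; C\eta^{-5}\,\nu(\epsilon+\eta),
\]
where $\nu$ counts the nonpositive eigenvalues of a Riccati solution computed from the source (Theorem~\ref{thm:index}). The equality $\nu=0$ is the classical $\mathcal{H}_\infty$ test for robust stabilization without data. When this test fails, the number of offending eigenvalues tells how much data is missing.
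\end{enumerate}
To our knowledge, these are the first bounds on the number of target samples in the problem of \cite{Li} that do not grow with the dimension, and the first matching lower bounds. The powers of $\eta$ in the third result are not claimed to be optimal.

\medskip
\subsubsection*{Outline}
Section~\ref{sec:setup} defines the sample complexity. Section~\ref{sec:main} proves the three results in the order above. Section~\ref{sec:cases} applies them to two families of systems, and Section~\ref{sec:concl} concludes. The technical lemmas are proved in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Notation and preliminaries}

We write $|x|$ for the Euclidean norm, $\|M\|$ for the induced norm, $M^*$ for the conjugate transpose, and $\sigma_j(M)$ for the $j$th largest singular value (zero if there is none). For a sequence $p$, $\|p\|$ is its $\ell^2$ norm. The orthogonal projector onto a subspace $V$ is $\Pi_V$. When complex vectors are involved, a real subspace stands for its complex span.

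A system with $n$ states and $m$ inputs is identified with $\Theta=[A\ \ B]$. We set
\[
E:=[I_n\ \ 0_{n\times m}],\qquad F_K:=\begin{bmatrix}I_n\\ K\end{bmatrix},
\]
and say that $K$ \emph{stabilizes} $\Theta$ if $\Theta F_K=A+BK$ is Schur stable. The number
\begin{equation}\label{eq:mu}
\mu(\Theta):=\min_{z\in\Cx,\ |z|\ge1}\sigma_n(zE-\Theta)
\end{equation}
is the distance from $\Theta$ to the nearest complex unstabilizable system, cf.\ \cite{Eising}; we call it the \emph{distance to unstabilizability}. For real $\Theta$, the distance to the nearest real unstabilizable system is denoted by $\mu_\R(\Theta)\ge\mu(\Theta)$. Both functions are $1$-Lipschitz.

We use the strict bounded real lemma in the following form \cite{GA}. If $\mathcal A,\mathcal B,\mathcal C$ are real, $\mathcal A$ is Schur stable, and $\|\mathcal C(zI-\mathcal A)^{-1}\mathcal B\|<1$ for all $|z|=1$, then some real $P\succ0$ satisfies
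\begin{equation}\label{eq:brl}
\begin{bmatrix}\mathcal A\\ \mathcal C\end{bmatrix}P\begin{bmatrix}\mathcal A\\ \mathcal C\end{bmatrix}^{\top}\prec\diag(P-\mathcal B\mathcal B^\top,\,I).
\end{equation}

\subsection{Sample complexity of transfer stabilization}

The target is the real system
\[
x(t+1)=A_Tx(t)+B_Tu(t)+d(t),\qquad \Theta_T=[A_T\ \ B_T].
\]
A \emph{sample} is a state-input pair together with the next state. We collect $N$ pairs as the columns of $W=\left[\begin{smallmatrix}X_0\\ U_0\end{smallmatrix}\right]$ and the next states as the columns of $X_1$, so that
\begin{equation}\label{eq:data}
X_1=\Theta_TW+D,\qquad \|D\|\le\bar d .
\end{equation}
The disturbance matrix $D$ is unknown, and the bound $\bar d\ge0$ is known.

\begin{assumption}\label{as:close}
A real source $\Theta_S=[A_S\ \ B_S]$ and a number $\epsilon>0$ with $\|\Theta_T-\Theta_S\|\le\epsilon$ are known.
\end{assumption}

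This is the situation of \cite{Li} with rich and disturbance-free source data. For noisy source data, \cite[Lemma 2]{Li} gives a slightly larger ball around the least-squares estimate, and our upper bounds can be applied to that ball.

The systems that cannot be told apart from the target form the set
\[
\mathcal I:=\{\Theta\in\R^{n\times(n+m)}:\ \|\Theta-\Theta_S\|\le\epsilon,\ \|X_1-\Theta W\|\le\bar d\,\}.
\]
Following \cite{vW20}, we call the data \emph{informative} if one real gain $K$ stabilizes all of $\mathcal I$. Define
\[
\mathbf N_S:=\begin{bmatrix}\Theta_S\\-I\end{bmatrix}\begin{bmatrix}\Theta_S\\-I\end{bmatrix}^\top-\diag(\epsilon^2I_n,0),\qquad
\mathbf N_T:=\begin{bmatrix}X_1\\-W\end{bmatrix}\begin{bmatrix}X_1\\-W\end{bmatrix}^\top-\diag(\bar d^{\,2}I_n,0).
\]
By \cite[Theorem 1]{Li}, the gain $K=YP^{-1}$ stabilizes all of $\mathcal I$ whenever $P\succ0$, $Y$, $\beta>0$ and $\tau_S,\tau_T\ge0$ satisfy
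\begin{equation}\label{eq:lmi}
\begin{bmatrix}P-\beta I&0&0&0\\0&-P&-Y^\top&0\\0&-Y&0&Y\\0&0&Y^\top&P\end{bmatrix}
+\diag(\tau_S\mathbf N_S+\tau_T\mathbf N_T,\ 0_{n\times n})\succeq0 .
\end{equation}

Let $N_\star=N_\star(\Theta_S,\epsilon)$ be the least $N$ for which some experiment with at most $N$ disturbance-free samples ($\bar d=0$) yields informative data for every target satisfying Assumption~\ref{as:close}. In this definition, each state-input pair may be chosen freely, depending on the earlier samples. Our lower bounds allow all this freedom, whereas our experiments only choose the input.

If $\epsilon\ge\mu_\R(\Theta_S)$, some admissible target is unstabilizable and $N_\star=\infty$. A restriction on $\epsilon$ is therefore needed.

\begin{assumption}\label{as:margin}
The numbers $\eta\in(0,1]$ and $L\ge1$ satisfy
\[
\epsilon+\eta<\mu(\Theta_S),\qquad \|\Theta_S\|+\epsilon+\eta\le L .
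\]
\end{assumption}

This assumption can be checked on the source. From now on, $C$ denotes positive constants that depend only on $L$ and may change from line to line.

\begin{problem}
Under Assumptions~\ref{as:close} and~\ref{as:margin}, determine the order of $N_\star$, and design an experiment of comparable length after which \eqref{eq:lmi} is feasible.
\end{problem}

\section{Main results}\label{sec:main}

All our upper bounds use one type of experiment. Its parameters are a length $k$, a ratio $\Lambda>0$, a gain $K_0\in\R^{m\times n}$ that need not be stabilizing, and a matrix $J=[J_1\ \cdots\ J_r]\in\R^{m\times r}$ with $J^\top J=I_r$ and $J^\top K_0=0$.

\medskip\noindent\textbf{\textit{Pulse experiment.}}
Perform $r$ runs of $k$ steps each. Run $j$ starts from an arbitrary measured state $\xi_j$. Its first input is $a_jJ_j$, where
\begin{equation}\label{eq:amp}
a_j>0,\qquad a_j\ge\Lambda\,(\bar d+\sqrt r\,|\xi_j|),
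\end{equation}
and its other inputs are $u=K_0x$. The experiment produces $rk$ samples.

\medskip
The runs may start from rest, or follow one another along a single trajectory. The use of a large pulse in place of a reset is borrowed from \cite{CH}. With the experiment we associate the subspace
\begin{equation}\label{eq:G}
\cG:=\{(x,\,K_0x+Jw):\ x\in\R^n,\ w\in\R^r\}\subseteq\R^{n+m}.
\end{equation}
The \emph{open-loop} pulse experiment has $K_0=0$ and $J=I_m$, so that $\cG=\R^{n+m}$.

\subsection{A bound independent of the state dimension}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:close} and~\ref{as:margin} hold. There is a constant $C$, depending only on $L$, such that the open-loop pulse experiment with
\begin{equation}\label{eq:kL}
k\ge C\eta^{-3},\qquad \Lambda\ge\exp(C\eta^{-2})
\end{equation}
makes \eqref{eq:lmi} feasible for every disturbance with $\|D\|\le\bar d$. In particular, $N_\star\le m\lceil C\eta^{-3}\rceil$.
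\end{theorem}

The proof uses two lemmas, whose proofs are in the Appendix. For $\cG$ as in \eqref{eq:G} and $\delta\in(0,1]$, define the class of complex systems
\[
\mathcal S_\delta(\cG):=\big\{\Theta\in\Cx^{n\times(n+m)}:\ \|\Theta\|\le L,\ \ \sigma_n\big((E-\zeta\Theta)\Pi_\cG\big)\ge\delta\ \text{ for all }|\zeta|\le1\big\}.
\]
The first lemma is a Hautus test with dimension-free constants.

\begin{lemma}\label{lm:hautus}
Let $\rho:=(1+\delta/(2L))^{-1}$ and $\Gamma:=5\delta^{-1}\exp(163L^2\delta^{-2})$. For every $\Theta\in\mathcal S_\delta(\cG)$ there is a gain $K$, real if $\Theta$ is real, such that $\im F_K\subseteq\cG$ and
\[
\|F_K(\Theta F_K)^t\|\le\Gamma\rho^t\quad\text{for all }t\ge0 .
\]
\end{lemma}

The second lemma says that two such systems share a stabilizing gain once they agree on a short pulse response, even if their matrices are far apart.

\begin{lemma}\label{lm:share}
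There is a constant $C$ with the following property. Consider the data of a pulse experiment with $r\ge1$, $k\ge C\delta^{-3}$ and $\Lambda\ge\exp(C\delta^{-2})$, and let $a:=\min_ja_j$. If $\Theta',\Theta\in\mathcal S_\delta(\cG)$ satisfy
\begin{equation}\label{eq:fit}
\|X_1-\Theta'W\|\le\frac{La}{\delta\Lambda},\qquad \|X_1-\Theta W\|\le\frac{La}{\delta\Lambda},
\end{equation}
then the gain given by Lemma~\ref{lm:hautus} for $\Theta'$ stabilizes $\Theta$.
\end{lemma}

These lemmas yield a condition on the source under which a pulse experiment succeeds.

\begin{proposition}\label{pp:feas}
Let Assumptions~\ref{as:close} and~\ref{as:margin} hold, set $\delta:=\eta/(4L)$, and suppose that
\begin{equation}\label{eq:star}
\sigma_n\big((E-\zeta\Theta_S)\Pi_\cG\big)\ge\epsilon|\zeta|+2\delta\quad\text{for all }|\zeta|\le1 .
\end{equation}
Then, for a constant $C$ depending only on $L$, the pulse experiment with \eqref{eq:kL} makes \eqref{eq:lmi} feasible.
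\end{proposition}

\begin{pfof}{Proposition~\ref{pp:feas}}
Let $a=\min_ja_j$ and $\tau:=(\delta\Lambda/a)^2$; if $r=0$, let $\tau:=0$. By \eqref{eq:amp}, $\tau\bar d^{\,2}\le\delta^2$. Put $\mathbf N:=\mathbf N_S+\tau\mathbf N_T$, and let $\mathcal E$ be the set of complex $\Theta$ with $[I\ \ \Theta]\,\mathbf N\,[I\ \ \Theta]^*\preceq0$, that is,
\[
(\Theta-\Theta_S)(\Theta-\Theta_S)^*+\tau(X_1-\Theta W)(X_1-\Theta W)^*\preceq(\epsilon^2+\tau\bar d^{\,2})I .
\]
This set contains $\Theta_T$. Every $\Theta\in\mathcal E$ has $\|\Theta-\Theta_S\|\le\epsilon+\delta$, and so belongs to $\mathcal S_\delta(\cG)$ by \eqref{eq:star}. Let $K$ be the real gain given by Lemma~\ref{lm:hautus} for $\Theta_T$. If $r\ge1$, every $\Theta\in\mathcal E$ also has $\|X_1-\Theta W\|\le L/\sqrt\tau=La/(\delta\Lambda)$, and $K$ stabilizes $\Theta$ by Lemma~\ref{lm:share}. If $r=0$, the same conclusion follows from Lemma~\ref{lm:hautus}, because only one gain satisfies $\im F_K\subseteq\cG$.

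The lower right block of $\mathbf N$ is $\Omega:=I+\tau WW^\top\succ0$. Completing the square gives real matrices $\Theta_c$ and $Q$ with
\[
\mathbf N=\begin{bmatrix}\Theta_c\\-I\end{bmatrix}\Omega\begin{bmatrix}\Theta_c\\-I\end{bmatrix}^\top-\diag(Q,0),
\]
and $Q\succeq0$ since $\mathcal E$ is nonempty. Thus $\mathcal E$ contains $\Theta_c+Q^{1/2}\Upsilon\Omega^{-1/2}$ for every complex $\Upsilon$ with $\|\Upsilon\|\le1$. It follows that $\Theta_cF_K$ is Schur stable and that
\[
\|\Omega^{-1/2}F_K(zI-\Theta_cF_K)^{-1}Q^{1/2}\|<1\quad\text{for }|z|=1;
\]
otherwise a rank-one $\Upsilon$ would make $z$ a closed-loop eigenvalue. By \eqref{eq:brl}, there is $P\succ0$ with
\[
\begin{bmatrix}\Theta_c\\ I\end{bmatrix}F_KPF_K^\top\begin{bmatrix}\Theta_c\\ I\end{bmatrix}^\top\prec\diag(P-Q,\ \Omega).
\]
Evaluating both sides at the vectors $(p,\,y-\Theta_c^\top p)$ shows that $\diag(P,-F_KPF_K^\top)+\mathbf N\succ0$. By a Schur complement with respect to the last block, \eqref{eq:lmi} holds with $Y=KP$, $\tau_S=1$, $\tau_T=\tau$ and a small $\beta>0$.
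\end{pfof}

\begin{pfof}{Theorem~\ref{thm:upper}}
Let $\delta=\eta/(4L)$ and $|\zeta|\le1$. The number $\sigma_n(E-\zeta\Theta_S)$ is at least $\mu(\Theta_S)|\zeta|$ and at least $1-\|\Theta_S\||\zeta|$. By Assumption~\ref{as:margin},
\begin{equation}\label{eq:full}
\sigma_n(E-\zeta\Theta_S)\ge\epsilon|\zeta|+\max\{\eta|\zeta|,\ 1-(L-\eta)|\zeta|\}\ge\epsilon|\zeta|+4\delta .
\end{equation}
Hence Proposition~\ref{pp:feas} applies with $\cG=\R^{n+m}$.
\end{pfof}

If we ask for informative data but not for feasibility of \eqref{eq:lmi}, a dimension-free bound holds on the whole range of $\epsilon$ where $N_\star$ is finite. The proof is in the Appendix.

\begin{corollary}\label{cor:real}
Let Assumptions~\ref{as:close} and~\ref{as:margin} hold with $\mu_\R$ in place of $\mu$. Then $N_\star\le Cm\eta^{-6}$.
\end{corollary}

\begin{remark}
The qualitative fact behind Lemma~\ref{lm:hautus}, that the Hautus test extends to bounded Hilbert space operators, goes back to \cite{Takahashi}. Our proof uses a localization formula from the theory of Schr\"odinger operators \cite[Theorem 3.2]{CFKS}. The passage from complex perturbations to a common Lyapunov function in Proposition~\ref{pp:feas} is classical \cite{PackardDoyle}. Lemma~\ref{lm:share} is related to the results of \cite{WP,GE,Shakouri}, but it does not require the data to span the reachable subspace.
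\end{remark}

\subsection{Optimality of the bound}

The next result shows that both exponents in \eqref{eq:kL} are sharp, even for an exponentially accurate source. It applies to every experiment and every static gain, with or without a common Lyapunov function. Note that the open-loop pulse experiment from rest, with $a_j=\Lambda\bar d>0$, has $\|U_0\|=\Lambda\bar d$.

\begin{theorem}\label{thm:lower}
Let $c_0:=1/800$. There is an absolute constant $\eta_0>0$ such that, for all $m\ge1$ and $\eta\in(0,\eta_0]$, some source with $m$ inputs has the following properties for every $\epsilon\in[\exp(-c_0\eta^{-2}),\eta]$. Assumption~\ref{as:margin} holds with $L=4$, and all informative data with $X_1=\Theta_SW$ satisfy
\[
\rank W\ge c_0\,m\,\eta^{-3},\qquad \|U_0\|\ge\bar d\,\exp(c_0\eta^{-2}).
\]
In particular, $N_\star\ge c_0m\eta^{-3}$.
\end{theorem}

The source has about $\eta^{-2}$ unstable modes per input, which force exponentially large closed-loop inputs. These inputs also enter a delay line, where they need about $\eta^{-3}$ steps to decay. The following lemma, proved in the Appendix, shows that the data must cover the directions that carry large signals.

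\begin{lemma}\label{lm:gain}
Let $V\subseteq\R^{n+m}$ be a subspace and $\epsilon>0$. Suppose that a real gain $K$ stabilizes $\Theta_S+\Delta$ for all real $\Delta$ with $\|\Delta\|\le\epsilon$ and $\Delta V=\{0\}$. Then $G(z):=\Pi_{V^\perp}F_K(zI-\Theta_SF_K)^{-1}$ satisfies, for all $|z|>1$,
\[
\text{(a)}\quad\|G(z)\|\le\frac{4}{\epsilon(|z|-1)},\qquad\qquad\text{(b)}\quad\sigma_2(G(z))\le\frac1\epsilon .
\]
\end{lemma}

If the data are informative and $X_1=\Theta_SW$, the hypothesis of this lemma holds with $V=\im W$.

\begin{pfof}{Theorem~\ref{thm:lower}}
Throughout, $\eta$ is smaller than a suitable absolute constant.

\emph{Step 1: the source.} Let $q:=\lfloor1/(16\eta^2)\rfloor$ and $\varrho:=1-4\eta$, and let $\ell$ be an integer to be chosen in terms of $m$ and $\eta$. Note that $q/4\ge c_0\eta^{-2}$, so $\epsilon\ge e^{-q/4}$. The state consists of blocks $x_1,\dots,x_q,y_1,\dots,y_\ell\in\R^m$, so $n=m(q+\ell)$. With $x_{q+1}:=u$, the dynamics are
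\[
x_j^+=2x_j+\sqrt{j/q}\;x_{j+1}\quad(1\le j\le q),\qquad y_1^+=\eta u,\qquad y_{i+1}^+=\varrho\,y_i\quad(1\le i<\ell).
\]
Clearly, $\|\Theta_S\|\le3+\eta$ and $\|B_S\|=\sqrt{1+\eta^2}$. For $w\in\Cx$ and $p=(p_1,\dots,p_q)$ with $p_j\in\Cx^m$ and $p_0=p_{q+1}=0$, expanding the squares gives
\[
\sum_{j=1}^{q+1}\Big|wp_j-\sqrt{\tfrac{j-1}{q}}\,p_{j-1}\Big|^2=\sum_{j=1}^{q}\Big|\bar wp_j-\sqrt{\tfrac jq}\,p_{j+1}\Big|^2+\frac{|p|^2}{q}.
\]
For $w=\bar z-2$, the left side is $|(zE-\Theta_x)^*p|^2$, where $\Theta_x$ is the $x$-subsystem. Hence $\mu(\Theta_x)\ge q^{-1/2}\ge4\eta$. The state matrix of the $y$-subsystem has norm at most $1-4\eta$, and the coupling $\eta u$ has norm $\eta$. Therefore $\mu(\Theta_S)\ge3\eta$, and Assumption~\ref{as:margin} holds with $L=4$.

\emph{Step 2: the sensitivity integral.} Let $K$ stabilize $\mathcal I$, which contains $\Theta_S$. Put $A_K:=\Theta_SF_K$ and $S(z):=I_m+K(zI-A_K)^{-1}B_S$. Then
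\begin{equation}\label{eq:sens}
(zI-A_K)^{-1}B_S=(zI-A_S)^{-1}B_S\,S(z),\qquad \det S(z)=\frac{\det(zI-A_S)}{\det(zI-A_K)} .
\end{equation}
Let $z$ range over the circle $|z|=s:=1+\eta$, and let $\langle\cdot\rangle$ denote the mean over this circle. Jensen's formula $\langle\log|z-h|\rangle=\log\max\{s,|h|\}$ and the stability of $A_K$ give
\begin{equation}\label{eq:bode}
\langle\log|\det S|\rangle=mq\log(2/s)\ge mq/2,\qquad |\det S(z)|\le(4/\eta)^n .
\end{equation}

\emph{Step 3: the input size.} Assume $\bar d>0$, and let $\epsilon':=\min\{\epsilon,\bar d/\|U_0\|\}$, with $\bar d/0=\infty$. All real perturbations of $B_S$ of norm at most $\epsilon'$ give systems in $\mathcal I$. Lemma~\ref{lm:gain}(a), with $V=\R^n\times\{0\}$ and radius $\epsilon'$, yields $\|S(z)\|\le9/(\epsilon'\eta)$. By \eqref{eq:bode}, $\epsilon'\le9e^{-q/2}/\eta<e^{-q/4}\le\epsilon$. Hence $\|U_0\|\ge\bar d\,e^{q/4}$, as claimed.

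\emph{Step 4: a pointwise estimate.} Let $V=\im W$ and $N=\dim V$. We may assume that $N\le N_0:=m\eta^{-3}$. Let $V_y\subseteq\R^{m\ell}$ be the image of $V$ under the projection onto the $y$-coordinates, and write $\Pi:=\Pi_{V_y}$ and $\Pi':=I-\Pi$. Put $\lambda:=\varrho/z$, and let $\mathcal K$ be the isometry obtained by dividing $(1,\lambda,\dots,\lambda^{\ell-1})^\top\otimes I_m$ by its norm $\kappa\ge1$. By \eqref{eq:sens}, the $y$-rows of $(zI-A_K)^{-1}B_S$ equal $\eta z^{-1}\kappa\,\mathcal KS$. A vector supported on the $y$-coordinates and orthogonal to $V_y$ is orthogonal to $V$. So Lemma~\ref{lm:gain}(a) gives
\begin{equation}\label{eq:leak}
\|\Pi'\mathcal KS\|\le8/(\epsilon\eta^2).
\end{equation}
Let $\Sigma(y_1,\dots,y_\ell):=(y_2,\dots,y_\ell,0)$, so that $\|(\Sigma-\lambda I)\mathcal K\|\le\varrho^\ell$. Let $H$ be the restriction of $\Pi\Sigma$ to $V_y$. It is a contraction with at most $N$ eigenvalues $h_i$. Define $\mathcal M$ as $(I-\bar\lambda H)^{-1}(H-\lambda I)$ on $V_y$ and as the identity on $V_y^\perp$. The two factors commute and
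\[
|(I-\bar\lambda H)v|^2-|(H-\lambda I)v|^2=(1-|\lambda|^2)(|v|^2-|Hv|^2)\ge0,
\]
so $\mathcal M$ is a contraction. Its determinant has modulus
\[
b(z):=\prod_i\Big|\frac{h_i-\lambda}{1-\bar\lambda h_i}\Big|\le1,\qquad\text{and}\qquad\langle\log b\rangle\ge N\log(\varrho/s)\ge-6\eta N
\]
by Jensen's formula. We have $(H-\lambda I)\Pi\mathcal K=\Pi(\Sigma-\lambda I)\mathcal K-\Pi\Sigma\Pi'\mathcal K$ and $\|(I-\bar\lambda H)^{-1}\|\le1/(4\eta)$. Moreover, all singular values of $\mathcal M$ are at least $b$. Thus, for all $w\in\Cx^m$,
\[
b|w|\le|\mathcal M\mathcal Kw|\le\eta^{-1}\big(|\Pi'\mathcal Kw|+\varrho^\ell|w|\big).
\]
Call $z$ \emph{regular} if $b(z)\ge2\varrho^\ell/\eta$. At a regular point, $|\mathcal M\mathcal Kw|\le2\eta^{-1}|\Pi'\mathcal Kw|$, and so $\|\mathcal M\mathcal KS\|\le16/(\epsilon\eta^3)$ by \eqref{eq:leak}. By interlacing, the product of the $m$ singular values of $\mathcal M\mathcal K$ is at least the product of the $m$ smallest singular values of $\mathcal M$, which is at least $b$. Consequently,
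\begin{equation}\label{eq:point}
\log|\det S(z)|\le m\log\frac{16}{\epsilon\eta^3}-\log b(z)\quad\text{at regular points.}
\end{equation}

\emph{Step 5: averaging.} Let $\ell$ be so large that $2\varrho^\ell/\eta<1$. If $z$ is not regular, then $\lambda$ is within distance $2(2\varrho^\ell/\eta)^{1/N_0}$ of some $h_i$. By \eqref{eq:bode}, such points contribute at most
\[
CN_0\,(2\varrho^\ell/\eta)^{1/N_0}\,m(q+\ell)\log(4/\eta)
\]
to $\langle\log|\det S|\rangle$. We fix $\ell$, in terms of $m$ and $\eta$ only, so that this is at most $1$. The right side of \eqref{eq:point} is nonnegative on the whole circle, so averaging gives
\[
mq/2\le m\log\frac{16}{\epsilon\eta^3}+6\eta N+1 .
\]
Since $\log(1/\epsilon)\le q/4$ and $\log(16/\eta^3)+1\le q/8$, we obtain $N\ge mq/(48\eta)\ge c_0m\eta^{-3}$. The bound on $N_\star$ follows by applying any experiment to the target $\Theta_T=\Theta_S$.
\end{pfof}

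\begin{remark}
The identity in \eqref{eq:bode} is the discrete-time Bode integral \cite{SungHara}. Lemma~\ref{lm:gain}(a) adapts the conformal mapping argument for gain margins in \cite{Tannenbaum}. Lemma~\ref{lm:gain}(b) is a consequence of the formula for the real stability radius in \cite{Qiu}; we include a short direct proof.
\end{remark}

\subsection{Sample complexity of a given source}

Theorems~\ref{thm:upper} and~\ref{thm:lower} settle the worst case. A particular source may need far fewer than $m$ samples, and we now identify the quantity that decides this. For $p\in\ell^2(\mathbb N_0;\R^n)$, let
\[
\cJ(p):=\sum_{t\ge0}|E^\top p_t-\Theta_S^\top p_{t+1}|^2 .
\]
Extending $p$ by zero to negative times and using Parseval's identity, we get
\begin{equation}\label{eq:coer}
\cJ(p)\ge\mu(\Theta_S)^2\|p\|^2\quad\text{whenever }p_0=0 .
\end{equation}
Hence, for $0<\gamma<\mu(\Theta_S)$, a symmetric matrix $R_\gamma$ is defined by
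\begin{equation}\label{eq:R}
\xi^\top R_\gamma\,\xi=\min\{\cJ(p)-\gamma^2\|p\|^2:\ p_0=\xi\},\qquad\xi\in\R^n .
\end{equation}
By the principle of optimality, $R=R_\gamma$ satisfies
\begin{equation}\label{eq:bell}
\xi^\top(R+\gamma^2I)\xi\le|E^\top\xi-\Theta_S^\top\xi'|^2+\xi'^\top R\,\xi'\quad\text{for all }\xi,\xi'\in\R^n,
\end{equation}
with equality for a minimizing $\xi'$. The inequality \eqref{eq:bell} is the LMI
\begin{equation}\label{eq:Rlmi}
\begin{bmatrix}(1-\gamma^2)I-R&-A_S^\top\\-A_S&R+A_SA_S^\top+B_SB_S^\top\end{bmatrix}\succeq0 .
\end{equation}
Summing \eqref{eq:bell} along a sequence $p$ shows, as in \cite{Willems}, that $R_\gamma$ is the largest solution of \eqref{eq:Rlmi}. It can therefore be computed by maximizing the trace. We define
\[
\nu(\gamma):=\text{the number of nonpositive eigenvalues of }R_\gamma,
\]
counted with multiplicity. If $\nu(\gamma)=0$, then $X=(R_\gamma+\gamma^2I)^{-1}$ solves $X=I+A_S^\top(X^{-1}+B_SB_S^\top-\gamma^2I)^{-1}A_S$. This is the Riccati equation of $\mathcal H_\infty$ state feedback with attenuation level $1/\gamma$ \cite{BB}.

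\begin{theorem}\label{thm:index}
Let Assumptions~\ref{as:close} and~\ref{as:margin} hold.
\begin{itemize}
\item[(i)] From $\Theta_S,\epsilon,\eta$ and $L$, one can construct $K_0$ and $J$ with $r\le\min\{m,\,C\eta^{-2}\nu(\epsilon+\eta)\}$ such that the pulse experiment with \eqref{eq:kL} makes \eqref{eq:lmi} feasible for every disturbance with $\|D\|\le\bar d$. In particular,
\[
N_\star\le C\eta^{-5}\,\nu(\epsilon+\eta).
\]
\item[(ii)] If $\eta<\epsilon$, then all informative data with $X_1=\Theta_SW$ satisfy
\[
\rank W\ge\frac{\eta}{5L}\,\nu(\epsilon-\eta)-C\log\frac2\eta ,
\]
and the same lower bound holds for $N_\star$.
\end{itemize}
\end{theorem}

\begin{pfof}{Theorem~\ref{thm:index}(i)}
Put $\gamma:=\epsilon+\eta$, $\nu:=\nu(\gamma)$ and $\delta:=\eta/(4L)$. We first construct a real subspace $\cG_0\subseteq\R^{n+m}$ of dimension $n-\nu$ such that
\begin{equation}\label{eq:safe}
|(E-\zeta\Theta_S)v|\ge\gamma|v|\quad\text{for all complex }v\in\cG_0\text{ and }|\zeta|\le1 .
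\end{equation}
If $\nu=n$, take $\cG_0=\{0\}$. Otherwise, let the columns of $O$ be an orthonormal basis of the positive eigenspace of $R_\gamma$, and set
\[
R_+:=O^\top R_\gamma O\succ0,\quad E_+:=O^\top E,\quad \Theta_+:=O^\top\Theta_S,\quad H:=I+\Theta_+^\top R_+^{-1}\Theta_+ .
\]
For every $y$, we have $\min_w\{|y-\Theta_+^\top w|^2+w^\top R_+w\}=y^\top H^{-1}y$. Restricting \eqref{eq:bell} to $\xi,\xi'\in\im O$ thus gives $E_+H^{-1}E_+^\top\succeq R_++\gamma^2I$. Let $\cG_0:=\im H^{-1}E_+^\top$. For $v\in\cG_0$, put $x:=E_+v$ and $e:=x-\zeta\Theta_+v$. Then
\[
|v|^2+|R_+^{-1/2}\Theta_+v|^2=x^*(E_+H^{-1}E_+^\top)^{-1}x\le x^*(R_++\gamma^2I)^{-1}x\le|R_+^{-1/2}\Theta_+v|^2+\gamma^{-2}|e|^2 .
\]
The last step uses $|\zeta|\le1$ and the inequality $(f+g)^*(M_1+M_2)^{-1}(f+g)\le f^*M_1^{-1}f+g^*M_2^{-1}g$ for $M_1,M_2\succ0$. Since $e=O^\top(E-\zeta\Theta_S)v$, this proves \eqref{eq:safe}.

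Next, choose at most $9L^2/\delta^2$ points $\zeta_i$ in the closed unit disk such that every point of the disk is within $\delta/L$ of one of them. For each $i$, consider the Hermitian form
\[
v\mapsto|(E-\zeta_i\Theta_S)v|^2-(\epsilon|\zeta_i|+3\delta)^2|v|^2\qquad\text{on }\Cx^{n+m}.
\]
It has $n$ positive eigenvalues by \eqref{eq:full}, and it is positive definite on $\cG_0$ by \eqref{eq:safe}. The orthogonal complement of $\cG_0$ with respect to the form therefore carries $\nu$ positive directions. So there are $\nu$ complex vectors that, together with $\cG_0$, span an $n$-dimensional subspace on which the form is positive definite.

Let $\cG$ be spanned by $\cG_0$ and the real and imaginary parts of all these vectors. By the Courant--Fischer theorem, $\sigma_n((E-\zeta\Theta_S)\Pi_\cG)-\epsilon|\zeta|$ is at least $3\delta$ at each $\zeta_i$. This function of $\zeta$ is $L$-Lipschitz, so \eqref{eq:star} holds.

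Taking $\zeta=0$ in \eqref{eq:star} shows that $E\cG=\R^n$. Let the columns of $\left[\begin{smallmatrix}0\\J\end{smallmatrix}\right]$ be an orthonormal basis of $\cG\cap\ker E$. Its orthogonal complement in $\cG$ is the graph of a gain $K_0$ with $J^\top K_0=0$. Hence $\cG$ has the form \eqref{eq:G}, with $r=\dim\cG-n\le\min\{m,18L^2\delta^{-2}\nu\}$. Proposition~\ref{pp:feas} completes the proof.
\end{pfof}

\begin{pfof}{Theorem~\ref{thm:index}(ii)}
Let $V=\im W$ and $N=\dim V$. Let $K$ stabilize $\mathcal I$, put $A_K:=\Theta_SF_K$, and let $G$ be as in Lemma~\ref{lm:gain}. Set $s:=1+\eta/4$ and $\ell:=\lceil4L/\eta\rceil\le5L/\eta$. We have
\[
G(sz)=\sum_{t\ge0}G_tz^{-t-1},\qquad G_t:=s^{-t-1}\Pi_{V^\perp}F_KA_K^t ,
\]
and we put $G_t:=0$ for $t<0$. Lemma~\ref{lm:gain}(a) and Cauchy's estimate for $G$ on the circle of radius $\sqrt s$ give $\epsilon\|G_t\|\le C\eta^{-1}s^{-t/2}$. Hence there is an integer $\ell'$ such that
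\[
2\ell\le\ell'\le C\eta^{-1}\log(2/\eta),\qquad \epsilon\sum_{t>\ell'-\ell}\|G_t\|\le\frac{\eta}{4L}.
\]

\emph{Step 1: a Toeplitz matrix.} Let $\mathcal T:=[G_{i-j}]_{0\le i,j<\ell}$. Consider also the block circulant matrix whose $(i,j)$ block, for $0\le i,j<\ell'$, is the sum of all $G_t$ with $t\equiv i-j\pmod{\ell'}$. Its singular values are those of the matrices $G(s\omega)$ with $\omega^{\ell'}=1$. By Lemma~\ref{lm:gain}(b), at most $\ell'$ of them exceed $1/\epsilon$. Its leading $\ell\times\ell$ block section differs from $\mathcal T$ by at most $\sum_{t>\ell'-\ell}\|G_t\|$ in norm. Therefore
\begin{equation}\label{eq:toep}
\sigma_{\ell'+1}(\mathcal T)\le\big(1+\eta/(4L)\big)/\epsilon .
\end{equation}

\emph{Step 2: short sequences.} Let $p_t=0$ for $t\ge\ell$, and put $y_t:=sE^\top p_t-\Theta_S^\top p_{t+1}$ for $0\le t<\ell$. Then $F_K^\top y_t=sp_t-A_K^\top p_{t+1}$. If $y_t\perp V$ for all $t$, backward substitution gives $p=\mathcal T^\top y$. By \eqref{eq:toep}, at most $\ell'$ further linear conditions on $y$ ensure that $\epsilon\|p\|\le(1+\eta/(4L))\|y\|$, and hence that $\|y\|\ge(\epsilon-\eta/4)\|p\|$. So, under at most $N\ell+\ell'$ linear conditions on $p$,
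\begin{equation}\label{eq:short}
\cJ(p)^{1/2}\ge\|y\|-(s-1)\|p\|\ge(\epsilon-\eta/2)\|p\| .
\end{equation}

\emph{Step 3: arbitrary sequences.} For $p\in\ell^2$, let $p'_t:=p_t\cos\phi_t$ and $p''_t:=p_t\sin\phi_t$, where $\phi_t:=\frac\pi2\min\{t/\ell,1\}$. Then $\|p'\|^2+\|p''\|^2=\|p\|^2$ and
\[
\cJ(p')+\cJ(p'')-\cJ(p)=2\sum_{t\ge0}\big(1-\cos(\phi_{t+1}-\phi_t)\big)\,p_{t+1}^\top A_Sp_t\le\frac{\pi^2L}{4\ell^2}\|p\|^2\le\frac{\eta^2}{6}\|p\|^2 .
\]
We apply \eqref{eq:short} to $p'$ and \eqref{eq:coer} to $p''$. On a subspace of $\ell^2$ of codimension at most $N\ell+\ell'$, this gives
\[
\cJ(p)\ge\big((\epsilon-\eta/2)^2-\eta^2/6\big)\|p\|^2>(\epsilon-\eta)^2\|p\|^2\qquad(p\ne0).
\]
On the other hand, take $\gamma=\epsilon-\eta$ in \eqref{eq:R} and let $\xi$ range over the nonpositive eigenspace of $R_\gamma$. The minimizers depend linearly on $\xi$, so they form a subspace of dimension $\nu(\epsilon-\eta)$ on which $\cJ(p)\le(\epsilon-\eta)^2\|p\|^2$. Hence $\nu(\epsilon-\eta)\le N\ell+\ell'$, which gives the bound on $\rank W$. The bound on $N_\star$ follows by taking $\Theta_T=\Theta_S$.
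\end{pfof}

\begin{remark}
The results count samples and do not bound the state during the experiment. The state may grow exponentially within a run, and along a single trajectory the pulses in \eqref{eq:amp} grow accordingly. The constants have not been optimized, so our upper bounds improve on $n+m$ only for large systems.
\end{remark}

\section{Case Studies}\label{sec:cases}

In both examples, $\epsilon=0.4$, $\eta=0.05$ and $L=4$.

\subsection{Single-input system of arbitrary order}

Let $A_S=\diag(3,A_2)$ with $\|A_2\|\le0.5$, and let $B_S$ be the first unit vector. Then $\mu(\Theta_S)\ge0.5$, so Assumption~\ref{as:margin} holds for every $n$.

The source alone is not enough. Indeed, perturbing only the first entries of $A_S$ and $B_S$ shows that the first entry $K_1$ of a gain stabilizing the whole ball must satisfy $|3+K_1|+0.4\sqrt{1+K_1^2}<1$. The minimum of the left side is $0.4\sqrt{10}>1$. The target data alone are not enough either, unless there are at least $n$ samples. By Theorem~\ref{thm:upper}, the source and one pulse response, whose length does not depend on $n$, together make \eqref{eq:lmi} feasible.

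\subsection{Fully actuated network with all modes unstable}

Let $m=n$ and $B_S=I$, and let $A_S$ be symmetric with eigenvalues $\alpha_1,\dots,\alpha_n$. Then $\mu(\Theta_S)\ge1$. In an eigenbasis of $A_S$, problem \eqref{eq:R} decouples. By \eqref{eq:Rlmi}, for $0<\gamma<1$ the $i$th eigenvalue of $R_\gamma$ is the larger root of
\[
(1-\gamma^2-R)(R+\alpha_i^2+1)=\alpha_i^2 .
\]
The sum of the two roots is negative, so the larger one is positive if and only if $\gamma^2(1+\alpha_i^2)<1$. Thus
\[
\nu(\gamma)=\#\{i:\ \alpha_i^2\ge\gamma^{-2}-1\}.
\]
Suppose that $n_0$ eigenvalues equal $3$ and the others equal $1.5$. Then $\nu(0.35)=\nu(0.45)=n_0$, and Theorem~\ref{thm:index} gives
\[
n_0/400-C\le N_\star\le Cn_0\qquad\text{for every }n\ge n_0,
\]
with an absolute constant $C$.

\subsection{Comparison}

In the second example, every admissible target has an invertible input matrix, so its reachable subspace has dimension $n$. All its $n$ eigenvalues have modulus at least $1.1$. Bounds in terms of the reachable dimension \cite{WP}, the number of unstable eigenvalues \cite{HWQ,ZNQ}, or the number of inputs therefore grow at least linearly with $n$. The sample complexity of transfer stabilization is instead governed by $n_0$, the number of modes that cannot be stabilized robustly from the source alone.

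\section{Conclusion}\label{sec:concl}

For systems of bounded norm, a source whose distance to unstabilizability exceeds the mismatch by $\eta$ removes the state dimension from the amount of target data needed for stabilization. The worst-case number of samples is of order $m\eta^{-3}$. It is attained by sufficiently large pulses and the LMI of \cite{Li}. For an individual source, the inertia of a Riccati solution determines this number up to margin-dependent terms and a shift of the radius by $\eta$.

The optimal powers of $\eta$ in Theorem~\ref{thm:index} and Corollary~\ref{cor:real} remain open. So do the extensions to output feedback and to experiments that must respect state constraints.

\appendix

\begin{pfof}{Lemma~\ref{lm:hautus}}
Note that $1/\rho\le3/2$ and that $\sigma_n((E-\zeta\Theta)\Pi_\cG)\ge\delta/2$ for $|\zeta|\le1/\rho$. Let
\[
\ell:=\lceil26L/\delta\rceil,\qquad h:=\lceil6L\ell/\delta\rceil\le163L^2/\delta^2,\qquad s_t:=\rho^{-1}\min\{1,\max\{t,0\}/h\}\quad(t\in\mathbb Z).
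\]
Define $T:\ell^2(\mathbb Z;\cG)\to\ell^2(\mathbb Z;\Cx^n)$ by $(Tv)_t:=Ev_t-s_t\Theta v_{t-1}$. Its adjoint is
\[
(T^*p)_t=\Pi_\cG(E^\top p_t-s_{t+1}\Theta^*p_{t+1}).
\]
If $s_t$ were a constant in $[0,1/\rho]$, Parseval's identity would give $\|T^*p\|\ge\frac\delta2\|p\|$. On $\ell$ consecutive integers, $s_t$ varies by at most $3\ell/(2h)\le\delta/(4L)$. Hence $\|T^*p\|\ge\frac\delta4\|p\|$ for every $p$ supported on $\ell$ consecutive integers.

Let $\chi(t):=\sqrt{2/\ell}\,\sin(\pi t/\ell)$ for $0\le t\le\ell$, and $\chi(t):=0$ otherwise. Then $\sum_t\chi(t)^2=1$ and $\sum_t\chi(t)\chi(t+1)=\cos(\pi/\ell)$. For arbitrary $p$ and $j\in\mathbb Z$, put $p^{(j)}_t:=\chi(t-j)p_t$. Expanding the squares gives
\[
\sum_j\|T^*p^{(j)}\|^2-\|T^*p\|^2=2\Big(1-\cos\frac\pi\ell\Big)\operatorname{Re}\sum_ts_{t+1}\,p_{t+1}^*\Theta\,\Pi_\cG E^\top p_t\le\frac{3\pi^2L}{2\ell^2}\|p\|^2\le\frac{9\delta^2}{400}\|p\|^2 .
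\]
Since $\sum_j\|p^{(j)}\|^2=\|p\|^2$, we obtain $\|T^*p\|^2\ge(\frac1{16}-\frac9{400})\delta^2\|p\|^2=\frac{\delta^2}{25}\|p\|^2$. So $T$ has a right inverse of norm at most $5/\delta$.

Given $x\in\Cx^n$, choose $v$ with $\|v\|\le5|x|/\delta$ such that $(Tv)_0=x$ and $(Tv)_t=0$ for $t\ne0$. Put $w_0:=v_0$ and $w_t:=v_t/(s_1\cdots s_t)$ for $t\ge1$. Because $s_0=0$,
\begin{equation}\label{eq:traj}
w_t\in\cG,\qquad Ew_0=x,\qquad Ew_{t+1}=\Theta w_t\quad(t\ge0).
\end{equation}
Moreover, $s_1\cdots s_t\ge\rho^{-t}h!/h^h\ge\rho^{-t}e^{-h}$, so $\sum_{t\ge0}\rho^{-2t}|w_t|^2\le\Gamma^2|x|^2$.

Among all sequences satisfying \eqref{eq:traj}, exactly one minimizes this weighted sum. It depends linearly on $x$, and it is real if $\Theta$ and $x$ are real. Its first term is therefore $F_Kx$ for a gain $K$ with $\im F_K\subseteq\cG$. Its tail $(w_1,w_2,\dots)$ is the minimizer for the initial state $\Theta F_Kx$. By induction, its terms are $F_K(\Theta F_K)^tx$, and the bound follows.
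\end{pfof}

\begin{pfof}{Lemma~\ref{lm:share}}
Let $F'$ and $F$ be the matrices $F_K$ given by Lemma~\ref{lm:hautus} for $\Theta'$ and $\Theta$, respectively. Put $\Xi:=L\Gamma/(1-\rho)$, so that $1\le\Xi\le\exp(C\delta^{-2})$. Let $k_0$ be the least positive integer with $2L\Xi\rho^{k_0-1}\le1/(5\Xi^2)$; then $k_0\le C\delta^{-3}$. We choose the constant in the lemma so large that $k\ge k_0$ and
\[
\theta:=\frac{2k_0L}{\delta\Lambda}\le\frac1{80\,\Xi^4}.
\]
For a matrix power series in $\zeta$, let $\|\cdot\|_1$ be the sum of the norms of its coefficients. This norm is submultiplicative and dominates the values on $|\zeta|\le1$. We write $\equiv$ for equality modulo $\zeta^{k_0}$. Define
\[
\hat J:=\begin{bmatrix}0\\J\end{bmatrix},\qquad \Phi(\zeta):=F(I-\zeta\Theta F)^{-1},\qquad \Psi(\zeta):=\hat J+\zeta\Phi(\zeta)\Theta\hat J .
\]
By Lemma~\ref{lm:hautus}, $\|\Phi\|_1\le\Xi/L$ and $\|\Psi\|_1\le2\Xi$, and the coefficients of $\Psi$ of degree at least $k_0$ have total norm at most $\Xi\rho^{k_0-1}$. Since $\cG\cap\ker E=\im\hat J$, every $v\in\cG$ can be written as
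\begin{equation}\label{eq:dec}
v=FEv+\hat Jw .
\end{equation}

\emph{Step 1: the data as a polynomial.} Let $Z_0:=\hat J$. For $1\le t\le k_0$, let the $j$th column of $Z_t$ be $F_{K_0}x/a_j$, where $x$ is the state after $t$ steps of run $j$. Put $Z(\zeta):=\sum_{t\le k_0}Z_t\zeta^t$. All columns of the $Z_t$ lie in $\cG$, and $\hat J^\top Z=I_r$ because $J^\top K_0=0$.

For $0\le t<k_0$, let $\tilde D_t:=EZ_{t+1}-\Theta Z_t$. This matrix consists of columns of $X_1-\Theta W$ divided by the $a_j$. For $t=0$ there is the additional term $\Theta E^\top[\xi_1/a_1\ \cdots\ \xi_r/a_r]$, which has norm at most $L/\Lambda$ by \eqref{eq:amp}. By \eqref{eq:fit}, the polynomial $\tilde D:=\sum_{t<k_0}\tilde D_t\zeta^t$ satisfies
\begin{equation}\label{eq:res}
EZ\equiv\zeta\Theta Z+\zeta\tilde D,\qquad\|\tilde D\|_1\le\theta .
\end{equation}
The residuals of $\Theta'$ obey the same bound. Subtracting, the first $k_0$ coefficients of $(\Theta-\Theta')Z$ have total norm at most $2\theta$.

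\emph{Step 2: the two systems nearly agree on $\Psi$.} By \eqref{eq:dec}, $Z=FEZ+\hat JQ$ for an $r\times r$ matrix polynomial $Q$. Substituting this into \eqref{eq:res} and solving for $EZ$, we get
\[
Z\equiv\Psi Q+\zeta\Phi\tilde D .
\]
Multiplying by $\hat J^\top$ shows that $HQ\equiv I$, where
\[
H:=(I-\zeta\hat J^\top\Phi\tilde D)^{-1}\hat J^\top\Psi .
\]
Here $\|H\|_1\le4\Xi$ by a Neumann series, since $\Xi\theta\le1/2$. The matrices $H$ and $Q$ are square, so also $QH\equiv I$. Hence $\Psi\equiv(Z-\zeta\Phi\tilde D)H$. We use this for the first $k_0$ coefficients of $\Psi$ and the tail bound for the others. As $\|\Theta-\Theta'\|\le2L$,
\begin{equation}\label{eq:agree}
\|(\Theta-\Theta')\Psi\|_1\le(2\theta+2\Xi\theta)\,4\Xi+2L\Xi\rho^{k_0-1}\le\frac{2}{5\Xi^2}.
\end{equation}

\emph{Step 3: stability.} Suppose that $\Theta F'$ is not Schur stable. Then $x=\zeta\Theta F'x$ for some $|x|=1$ and $|\zeta|\le1$. By \eqref{eq:dec}, $v:=F'x=Fx+\hat Jw$ with $|w|\le2\Gamma\le2\Xi$. Thus $(I-\zeta\Theta F)x=\zeta\Theta\hat Jw$, which gives $v=\Psi(\zeta)w$. It follows that
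\[
(I-\zeta\Theta'F')x=\zeta(\Theta-\Theta')\Psi(\zeta)w .
\]
By Lemma~\ref{lm:hautus}, $\|(I-\zeta\Theta'F')^{-1}\|\le\Xi$. With \eqref{eq:agree}, we obtain $|x|\le4/5$, a contradiction.
\end{pfof}

\begin{pfof}{Corollary~\ref{cor:real}}
Let $\Theta$ be real and $\epsilon$-close to the source, so that $\|\Theta\|\le L$ and $\mu_\R(\Theta)\ge\eta$. We claim that $\mu:=\mu(\Theta)\ge\eta^2/(17L)$, and we may assume $\mu\le1$. Take $|z|\ge1$ and a complex unit vector $p$ such that $e:=(zE-\Theta)^\top p$ has norm $\mu$. Then $|z|\le2L$. After multiplying $p$ by a phase, $p=p_1+\mathrm ip_2$ with real vectors $p_1\perp p_2$ and $|p_1|\ge|p_2|$.

If $p_2\ne0$, there is a real $\Delta$ with $\Delta^\top p=e$ and $\|\Delta\|\le\mu/|p_2|$, and $\Theta+\Delta$ is unstabilizable. So in all cases $|p_2|\le\mu/\eta$, and
\[
|(zE-\Theta)^\top p_1|\le\mu+3L|p_2|\le4L\mu/\eta .
\]
Taking imaginary parts gives $|\operatorname{Im}z|\,|p_1|\le4L\mu/\eta$. One of the real numbers $z'=\pm|z|$ has $|z-z'|\le2|\operatorname{Im}z|$, and hence $|(z'E-\Theta)^\top p_1|\le12L\mu/\eta$. Since $|p_1|\ge1/\sqrt2$, a real rank-one perturbation of norm at most $17L\mu/\eta$ makes $\Theta$ unstabilizable. This proves the claim.

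For $|\zeta|\le1$, we now have $\sigma_n(E-\zeta\Theta)\ge\max\{\mu|\zeta|,1-L|\zeta|\}\ge\mu/(L+\mu)\ge\delta$, where $\delta:=\eta^2/(34L^2)$. Thus $\mathcal I\subseteq\mathcal S_\delta(\R^{n+m})$. For $\bar d=0$, Lemma~\ref{lm:share} with $\Theta'=\Theta_T$ shows that the open-loop pulse experiment with $k=\lceil C\delta^{-3}\rceil$ gives informative data.
\end{pfof}

\begin{pfof}{Lemma~\ref{lm:gain}}
Applying the hypothesis to $\Delta\Pi_{V^\perp}$ shows that $I-\Delta G(z)$ is nonsingular for all $|z|\ge1$ and all real $\Delta$ with $\|\Delta\|\le\epsilon$.

(a) Let $f\in\R^n$ and $f'\in\R^{n+m}$ be unit vectors, and put $g(z):=\epsilon f'^\top G(z)f$. The choices $\Delta=\vartheta\epsilon ff'^\top$ with $\vartheta\in[-1,1]$ show that $g$ takes no value in $(-\infty,-1]\cup[1,\infty)$ on $|z|>1$. The map $w\mapsto2w/(1+w^2)$ takes the unit disk conformally onto the complement of these rays. As $g(\infty)=0$, the Schwarz lemma gives $g(z)=2w/(1+w^2)$ with $|w|\le1/|z|$. Hence $|g(z)|\le2/(|z|-1)$. So the real and imaginary parts of $\epsilon G(z)$ both have norm at most $2/(|z|-1)$.

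(b) Suppose that $\sigma_2(G(z))>1/\epsilon$. Then $|\epsilon G(z)x|\ge|x|$ on a two-dimensional complex subspace. Every complex quadratic form has a nontrivial zero on such a subspace. So it contains $x\ne0$ for which $y:=\epsilon G(z)x$ satisfies $y^\top y=x^\top x$. The Gram matrix of $(\operatorname{Re}y,\operatorname{Im}y)$ minus that of $(\operatorname{Re}x,\operatorname{Im}x)$ then equals $\frac12(|y|^2-|x|^2)I_2\succeq0$. Hence a real matrix $\Upsilon$ with $\|\Upsilon\|\le1$ maps $y$ to $x$. For $\Delta=\epsilon\Upsilon$, we get $\Delta G(z)x=x$, a contradiction.
\end{pfof}

\begin{thebibliography}{99}

\bibitem{DT} C. De Persis and P. Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 3, 2020.

\bibitem{vW20} H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 11, 2020.

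\bibitem{vW22} H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 1, 2022.

\bibitem{Petersen} A. Bisoffi, C. De Persis, and P. Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol. 145, 2022.

\bibitem{PD} A. Peregudin and N. T. Dinh, ``Minimal experiments for robust stabilization: Information, spectral geometry, and duration,'' arXiv:2610.02187, 2026.

\bibitem{WP} S. W. R. Werner and B. Peherstorfer, ``On the sample complexity of stabilizing linear dynamical systems from data,'' arXiv:2203.00474, 2022.

\bibitem{GE} D. Gramlich and C. Ebenbauer, ``Fast identification and stabilization of unknown linear systems,'' arXiv:2208.10392, 2022.

\bibitem{Shakouri} A. Shakouri, H. J. van Waarde, T. M. J. T. Baltussen, and W. P. M. H. Heemels, ``Data-driven stabilization using prior knowledge on stabilizability and controllability,'' arXiv:2510.25452, 2025.

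\bibitem{HWQ} Y. Hu, A. Wierman, and G. Qu, ``On the sample complexity of stabilizing LTI systems on a single trajectory,'' arXiv:2202.07187, 2022.

\bibitem{ZNQ} Z. Zhang, Y. Nakahira, and G. Qu, ``Stabilizing linear systems under partial observability: Sample complexity and fundamental limits,'' arXiv:2503.16756, 2025.

\bibitem{Tsiamis} A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, ``Learning to control linear systems can be hard,'' arXiv:2205.14035, 2022.

\bibitem{Zeng} X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, ``On the hardness of learning to stabilize linear systems,'' arXiv:2311.11151, 2023.

\bibitem{Li} L. Li, C. De Persis, P. Tesi, and N. Monshizadeh, ``Data-based transfer stabilization in linear systems,'' arXiv:2211.05536, 2022.

\bibitem{Xin} L. Xin, L. Ye, G. Chiu, and S. Sundaram, ``Learning dynamical systems by leveraging data from similar systems,'' arXiv:2302.04344, 2023.

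\bibitem{Mukesh} N. N. Mukesh and D. Chakraborty, ``Incremental data driven transfer identification,'' arXiv:2602.18048, 2026.

\bibitem{Guo} T. Guo and F. Pasqualetti, ``Transfer learning for LQR control,'' arXiv:2503.06755, 2025.

\bibitem{Eising} R. Eising, ``Between controllable and uncontrollable,'' \emph{Syst. Control Lett.}, vol. 4, no. 5, 1984.

\bibitem{GA} P. Gahinet and P. Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol. 4, no. 4, 1994.

\bibitem{CH} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. Conf. Learning Theory}, 2021.

\bibitem{Takahashi} K. Takahashi, ``Exact controllability and spectrum assignment,'' \emph{J. Math. Anal. Appl.}, vol. 104, 1984.

\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, \emph{Schr\"odinger Operators}. Springer, 1987.

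\bibitem{PackardDoyle} A. Packard and J. Doyle, ``Quadratic stability with real and complex perturbations,'' \emph{IEEE Trans. Autom. Control}, vol. 35, no. 2, 1990.

\bibitem{SungHara} H.-K. Sung and S. Hara, ``Properties of sensitivity and complementary sensitivity functions in single-input single-output digital control systems,'' \emph{Int. J. Control}, vol. 48, no. 6, 1988.

\bibitem{Tannenbaum} A. Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Int. J. Control}, vol. 32, no. 1, 1980.

\bibitem{Qiu} L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, and J. C. Doyle, ``A formula for computation of the real stability radius,'' \emph{Automatica}, vol. 31, no. 6, 1995.

\bibitem{Willems} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol. 16, no. 6, 1971.

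\bibitem{BB} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.

\end{thebibliography}
\end{document}
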